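\documentclass{article}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newenvironment{proof}[1][Proof.]{\noindent\textbf{#1} }{\hfill$\Box$\medskip}

\newcommand{\kS}{\mathsf{S}}
\newcommand{\kM}{\mathsf{M}}
\newcommand{\kR}{\mathsf{R}}
\newcommand{\kW}{\mathsf{W}}
\newcommand{\kO}{\mathsf{O}}
\newcommand{\naf}{\mathit{not}~}
\newcommand{\conc}{\mathit{conc}}
\newcommand{\lfp}{\mathit{lfp}}

\title{Limits of Well-Founded Argumentation Semantics\\
with Varying Notions of Attack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Schweimeier and Schroeder obtain ten argumentation semantics for
  extended logic programs, among them WFSX, by giving each player one of
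  five notions of attack. We determine how far their results extend to
  protocols in which the choice among the five may depend on the kinds of
  attack played so far. We construct a counterexample program for every
  inclusion between protocols that cannot be proved by copying and
  mirroring moves. It follows that the periodic schedules in an explicit
  family collapse to exactly eleven semantics, while no two other periodic
  schedules are equivalent. No protocol that is sound for answer sets goes
  beyond WFSX, and the proof theory in which the proponent never repeats
  is complete for no periodic semantics outside the original ten. Comparing
  finite-state protocols is P-complete. With fixed rule priorities, the
  ten semantics become fourteen.
\end{abstract}

\section{Introduction}

An argument built from an extended logic program can be challenged at an
assumption, by an undercut, or at a conclusion, by a
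rebut~\cite{Dun93,PS97}. Which arguments survive a dispute depends on
which challenges the two players may use. Schweimeier and
Schroeder~\cite{SS02,SS05} consider five notions of attack. Each choice of
a notion $x$ for the opponent and a notion $y$ for the proponent gives an
operator $F_{x/y}$, with least fixpoint $J_{x/y}$. They have three main
results: the 25 choices collapse to a hierarchy of ten semantics, one of
these coincides with the paraconsistent well-founded semantics with
explicit negation, WFSX~\cite{ADP95,AP96}, and each has a complete proof
theory in which the proponent never repeats an argument.

The collapse has an algebraic consequence. WFSX is the least fixpoint of
$\Gamma\Gamma_s$, where $\Gamma$ is the Gelfond--Lifschitz operator and
$\Gamma_s$ its semi-normal variant. Alferes, Dam\'asio and
Pereira~\cite{ADP95} compared the four products of two such operators, and
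Remark~3 of~\cite{SS02} sharpens one of their inclusions to
$\lfp(\Gamma_s\Gamma)=\lfp(\Gamma_s\Gamma_s)$. This raises the question of
which identities hold for longer products, either of $\Gamma$ and
$\Gamma_s$ or of the operators $F_{x/y}$.

A longer product describes a dialogue in which the notion of attack changes
periodically. More generally, the permitted attacks may depend on the
earlier ones. In Defeasible Logic Programming~\cite{GS04}, for instance, a
blocking defeater may only be answered by a proper defeater. The five
notions of~\cite{SS02} distinguish four {\em kinds} of attack, and we call
a {\em protocol} any rule that selects one of the five notions from the
sequence of kinds played so far.

The main contribution of this paper is a general construction of
counterexamples. The inclusions of~\cite{SS02} are proved by two devices: a
move is copied from one dialogue to another, or an attack is turned back on
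the attacker. We show that whenever these devices fail to prove an
inclusion between two protocols, a non-contradictory program refutes it
(Theorem~\ref{thm:main}). This gives an exact limit for each of the three
results above.
\begin{enumerate}
\item {\em The hierarchy.} The periodic schedules in an explicit family
  collapse to exactly eleven semantics, one of them new. Every other
  periodic schedule differs in its semantics from all remaining ones
  (Theorem~\ref{thm:eleven}). So the $25^n$ products of $n$ operators have
  $25^n-O(10^n)$ different semantics. We also obtain all identities between
  least fixpoints of even-length products of $\Gamma$ and $\Gamma_s$.
\item {\em WFSX.} A protocol that justifies any argument not justified
  under WFSX derives, on some finite program, a literal that is missing
  from an answer set. This holds however much memory the protocol uses
  (Theorem~\ref{thm:wfsx}).
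\item {\em The proof theory.} We characterise the periodic schedules under
  which the proponent never needs to repeat an argument. They define only
  the original ten semantics (Theorem~\ref{thm:proof}).
\end{enumerate}
In addition, inclusion between finite-state protocols is P-complete. The
construction also settles, for fixed priorities on rules, the question left
open in~\cite{SS02} of how priorities change the hierarchy.

The closest earlier work is~\cite{SS02,SS05,ADP95}, where each player keeps
one notion of attack throughout. Comparing systems by a game is the idea of
fair simulation~\cite{HKR02}, and Santocanale~\cite{San02} compares
fixpoint terms by letting a mediator play two games at once. We borrow this
idea. What we add is the mirror move, which abstracts the proof of
Theorem~2 of~\cite{SS02}, and the proof that logic programs support no
further move.

Section~\ref{sec:elp} introduces kinds of attack and protocols.
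Section~\ref{sec:compare} constructs the counterexamples, and
Section~\ref{sec:hierarchy} applies them to the hierarchy. WFSX is treated
in Section~\ref{sec:wfsx} and the proof theory in Section~\ref{sec:proof}.

\section{Extended Logic Programs and Protocols}
\label{sec:elp}

We recall the setting of~\cite{SS02} and then let the notion of attack vary
within a dialogue. Priorities are considered only in
Section~\ref{subsec:priorities}.

\subsection{Arguments}

\begin{definition}
  An {\em objective literal} is an atom $p$ or its explicit negation
  $\neg p$, with $\neg\neg p=p$. A {\em program} is a finite or infinite
  set of ground rules
  $L_0\gets L_1,\dots,L_k,\naf L_{k+1},\dots,\naf L_l$ over objective
  literals. An {\em argument} is a finite sequence of rules of the program
  in which each objective body literal is the head of a later rule. Its
  {\em conclusions} are the heads of its rules, and its {\em assumptions}
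  are the literals $\naf L$ in their bodies.
\end{definition}

As in~\cite{SS02}, we use only {\em minimal} arguments, namely those having
a conclusion that no proper subargument has. We write $\conc(X)$ for the
set of all conclusions of a set $X$ of arguments.

\subsection{Kinds of Attack}

An argument $A$ {\em undercuts} $B$ if $A$ concludes some $L$ and $B$
assumes $\naf L$. It {\em rebuts} $B$ if $A$ concludes some $L$ and $B$
concludes $\neg L$. Writing $u$ and $r$ for these relations, the five
{\em notions of attack} are $u$ and
$$a=u\cup r,\qquad d=u\cup(r-u^{-1}),\qquad sa=a-u^{-1},\qquad su=u-u^{-1}.$$

\begin{definition}
  An attack $(A,B)\in a$ has exactly one of the following {\em kinds}.
  \begin{itemize}
  \item[$\kS$] (strong): $A$ undercuts $B$, and $B$ does not undercut $A$.
  \item[$\kM$] (mutual): each undercuts the other.
  \item[$\kR$] (rebut): $A$ rebuts $B$, and neither undercuts the other.
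  \item[$\kW$] (weak): $A$ rebuts but does not undercut $B$, and $B$
    undercuts $A$.
  \end{itemize}
  The {\em reverse} of a kind is given by $\overline{\kM}=\kM$,
  $\overline{\kR}=\kR$ and $\overline{\kW}=\kS$. The kind $\kS$ has no
  reverse.
\end{definition}

If $A$ attacks $B$ with kind $t\neq\kS$, then $B$ attacks $A$ with kind
$\bar t$. We identify each notion of attack with the set of its kinds:
$$su=\{\kS\},\quad u=\{\kS,\kM\},\quad sa=\{\kS,\kR\},\quad
d=\{\kS,\kM,\kR\},\quad a=\{\kS,\kM,\kR,\kW\}.$$
These five sets all contain $\kS$ and are closed under intersection. Only
$u$ and $sa$ are incomparable.

\subsection{Protocols and Justified Arguments}

Let $N_x(X)$ be the set of arguments that no member of $X$ attacks in the
sense of $x$. The acceptability operator of~\cite{SS02} is
$F_{x/y}=N_xN_y$, and $J_{x/y}=\lfp(F_{x/y})$.

\begin{definition}
  A {\em protocol} $\pi$ has a set of states, each belonging to the
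  opponent or to the proponent, and an initial state belonging to the
  opponent. Each state $q$ is labelled with one of the five notions of
  attack, $\lambda(q)$. For each kind $t$ it has a successor $qt$, which
  belongs to the other player. A protocol is {\em finite} if it has
  finitely many states.

  A {\em $\pi$-dialogue} on $A_0$ begins in the initial state. If the last
  argument is $A_i$ and the state is $q$, the owner of $q$ plays an
  argument $A_{i+1}$ which attacks $A_i$ with a kind $t\in\lambda(q)$, and
  the state becomes $qt$. A player without a move loses, and the opponent
  wins infinite dialogues. The set $J_\pi$ of {\em $\pi$-justified}
  arguments consists of those on which the proponent has a winning
  strategy.
\end{definition}

Arguments may be repeated; we return to this in Section~\ref{sec:proof}.
Since open games are determined~\cite{GS53}, the opponent has a winning
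strategy on every argument outside $J_\pi$. We write $\pi\le\pi'$ if
$J_\pi\subseteq J_{\pi'}$ for every program, and $\pi\equiv\pi'$ if
$\pi\le\pi'\le\pi$.

\begin{definition}
  A {\em schedule} is a sequence $z=z_0z_1z_2\dots$ of notions of attack,
  called its {\em letters}. It is the protocol that allows $z_i$ against
  $A_i$. Thus the {\em even} letters $z_0,z_2,\dots$ govern the opponent
  and the {\em odd} letters the proponent. A word $z_0\dots z_{2n-1}$ with
  $n\ge1$ stands for the {\em periodic} schedule obtained by repeating it,
  a finite protocol whose states are the integers modulo $2n$.
\end{definition}

The word $xy$ is also written $x/y$. The usual game reading of least
fixpoints~\cite{Dun95,PS97} shows that this agrees with the earlier
notation.

\begin{proposition}
  \label{prop:product}
  For a word $z=z_0\dots z_{2n-1}$, the set $J_z$ is the least fixpoint of
  $F_z=F_{z_0/z_1}\cdots F_{z_{2n-2}/z_{2n-1}}$.
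\end{proposition}

\begin{proof}
  Unfold the definition of $F_z$ over the first $2n$ moves. If
  $A_0\in F_z(X)$, the proponent can ensure that the opponent gets stuck or
  $A_{2n}\in X$. If $A_0\notin F_z(X)$, the opponent can ensure that the
  proponent gets stuck or $A_{2n}\notin X$. By the first statement and
  transfinite induction, every stage of the least fixpoint lies in $J_z$.
  By the second, applied repeatedly with $X=\lfp(F_z)$, the opponent wins
  on all other arguments.
\end{proof}

\section{Comparing Protocols}
\label{sec:compare}

Suppose that the proponent wins on $A$ under $\pi$, and the opponent wins
on $A$ under $\pi'$. To reach a contradiction, we may play the two winning
strategies against each other. A move made by one of them can be
{\em copied} to the other dialogue. It can also be {\em mirrored}, that is,
answered in its own dialogue by the argument it attacked. The following
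game records what is possible using only these responses.

\begin{definition}
  Let $\pi,\pi'$ have labellings $\lambda,\lambda'$. The {\em comparison
  game} $G(\pi,\pi')$ is played by Spoiler and Duplicator. A {\em position}
  is a pair $(p,q)$ of states of $\pi$ and $\pi'$ with the same owner, and
  is accordingly a proponent or an opponent position. Play starts at the
  pair of initial states. In each round Spoiler chooses a kind $t$, and
  Duplicator copies or mirrors it, as follows.
  \begin{center}
    \begin{tabular}{l|l|l}
      & proponent position & opponent position\\\hline
      Spoiler chooses & $t\in\lambda(p)$ & $t\in\lambda'(q)$\\\hline
      copying requires & $t\in\lambda'(q)$ & $t\in\lambda(p)$\\
      and leads to & $(pt,qt)$ & $(pt,qt)$\\\hline
      mirroring requires & $t\ne\kS$, $\bar t\in\lambda(pt)$
                         & $t\ne\kS$, $\bar t\in\lambda'(qt)$\\
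      and leads to & $(pt\bar t,q)$ & $(p,qt\bar t)$
    \end{tabular}
  \end{center}
  Duplicator wins a play if she never gets stuck and proponent positions
  occur infinitely often. Otherwise Spoiler wins.
\end{definition}

This is a B\"uchi game. Hence, even if there are infinitely many positions,
one player has a winning strategy that does not depend on earlier
rounds~\cite{EJ91,Zie98}.

\begin{theorem}
  \label{thm:main}
  Let $\pi$ and $\pi'$ be protocols.
  \begin{enumerate}
  \item If Duplicator wins $G(\pi,\pi')$, then $\pi\le\pi'$.
  \item If Spoiler wins, there are a program $P$ and an atom $h$ such that
    exactly one argument concludes $h$, and this argument is in
    $J_\pi-J_{\pi'}$. No protocol justifies complementary conclusions
    in~$P$. If $\pi'$ is finite, then $P$ is finite. If both protocols are
    finite, then $P$ has size polynomial in their numbers of states.
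  \end{enumerate}
\end{theorem}

\begin{proof}[Proof of part 1.]
  Suppose $A\in J_\pi-J_{\pi'}$. Fix winning strategies $\sigma$ for the
  proponent under $\pi$ and $\sigma'$ for the opponent under $\pi'$. We
  build a $\pi$-dialogue following $\sigma$ and a $\pi'$-dialogue following
  $\sigma'$. Between rounds they end in the same argument $B$, and their
  states form the current position of a play in which Duplicator follows
  her winning strategy.

  At a proponent position, $\sigma$ supplies an attacker $C$ of $B$, whose
  kind we take as Spoiler's choice. If Duplicator copies, we append $C$ to
  both dialogues. If she mirrors, we append $C$ and then $B$ to the
  $\pi$-dialogue. At an opponent position we do the same with $\sigma'$ and
  the $\pi'$-dialogue. All these moves are legal by the table. Every visit
  to a proponent position lengthens the $\pi$-dialogue, so this dialogue is
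  infinite, contrary to the choice of $\sigma$.
\end{proof}

\subsection{Separating Programs}

For part 2 we turn Spoiler's strategy into a program. An arbitrary attack
graph cannot simply be prescribed, because arguments with a common
conclusion attack the same targets, and every argument brings its
subarguments with it. We therefore give each intended attack its own
two-rule argument, and arrange that the only other attacks are mirror
moves.

Let $\tau$ be a winning strategy for Spoiler which chooses the kind
$\tau(v)$ at position $v$. Let $v_0$ be the initial position, and $V$ the
set of positions in plays that follow $\tau$. For $v\in V$, let $c(v)$ and
$m(v)$ be the results of copying and mirroring $\tau(v)$. Each is undefined
if the response is not allowed. Put
$m^*(v)=\{v,m(v),m(m(v)),\dots\}$, as far as defined. Copying changes the
owner of the position and mirroring does not. As $\tau$ is winning,
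\begin{itemize}
\item[$(*)$] no play following $\tau$ contains infinitely many copies, and
  $m^*(v)$ is finite for each proponent position $v\in V$.
\end{itemize}

\begin{definition}
  \label{def:program}
  The {\em nodes} are the positions in $V$, one {\em leaf} for each player,
  and four {\em ring} nodes, of which $g_0,g_2$ belong to the opponent and
  $g_1,g_3$ to the proponent. A {\em link} $(e,t,v)$ has a source $e$, a
  kind $t$ and a target $v$. There are two groups of links.
  \begin{itemize}
  \item[(L1)] For $v\in V$ and $w\in m^*(v)$, the link
    $\ell(v,w)=(e,\tau(w),v)$. Here $e=c(w)$ if this is defined, and
    otherwise $e$ is the leaf of the player who does not own $v$.
  \item[(L2)] The links $(g_{i+1},\kS,g_i)$, with indices modulo $4$, and
    $(g_0,\kS,v)$ for each proponent node $v$ outside the ring.
  \end{itemize}
  The program $P$ has a {\em node rule} $h_v\gets\naf k_v$ for each node
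  $v$. For each link $(e,t,v)$ it has one {\em link rule}, according to the
  kind $t$:
  $$\begin{array}{ll@{\qquad\qquad}ll}
    \kS: & k_v\gets h_e & \kR: & \neg h_v\gets h_e\\
    \kM: & k_v\gets h_e,\naf h_v & \kW: & \neg h_v\gets h_e,\naf h_v
  \end{array}$$
\end{definition}

Every link joins nodes of different players. No two nodes are linked in
both directions. Within $V$, such a pair would give a cycle of play
containing a copy, contrary to $(*)$. For the other nodes it is clear,
since leaves and ring nodes are targets of (L2) links only. Also, $v_0$ is
the source of no link, since this too would give a cycle containing a copy.

An argument of $P$ is either the node rule of some node $e$ alone, or the
rule of a link with source $e$ followed by that node rule. In both cases we
say that the argument {\em sits at} $e$.

\begin{proposition}
  \label{prop:attackers}
  Let $B$ sit at $v$. The attackers of $B$ are exactly the following.
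  \begin{enumerate}
  \item Forward: the argument of each link $(e,t,v)$, with kind $t$.
  \item Backward: if $B$ is the argument of a link $(v,t,v')$ with
    $t\ne\kS$, each argument sitting at $v'$, with kind $\bar t$.
  \end{enumerate}
\end{proposition}

\begin{proof}
  Every undercut or rebut comes from one of the pairs
  $$(k_v,\ \naf k_v),\qquad(\neg h_v,\ h_v),\qquad(\naf h_v,\ h_v)$$
  of conclusions and assumptions, for some node $v$. The first member of a
  pair occurs only in arguments of links with target $v$. The second occurs
  in exactly the arguments sitting at $v$. So two arguments conflict only
  if one belongs to a link and the other sits at its target. There are no
  loops and no links in both directions, so these roles are uniquely
  determined. The kinds in both directions can now be read off the four
  link rules.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2.]
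  Let $h=h_{v_0}$. Its only argument is $A=[h\gets\naf k_{v_0}]$.

  Once the argument of an (L2) link has been played, there is always
  exactly one further move, again along an (L2) link. Since $\kS$ is always
  allowed, the dialogue is then infinite under any protocol. Every
  proponent node is the target of such a link. Hence, under any protocol,
  justified arguments sit at opponent nodes. By
  Proposition~\ref{prop:attackers} they do not rebut one another, so no
  complementary conclusions are justified.

  We prove $A\in J_\pi$ and $A\notin J_{\pi'}$ together. In a
  $\pi$-dialogue, call the proponent the {\em leader}, and call the first
  component of a position its {\em relevant state}. In a $\pi'$-dialogue,
  the leader is the opponent and the second component is relevant. A
  dialogue is {\em in phase $(v,w)$} if $v\in V$ belongs to the leader,
  $w\in m^*(v)$, the last argument sits at $v$, and the current state is
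  the relevant state of $w$.

  In phase $(v,w)$ the leader plays the argument of $\ell(v,w)$. This is
  legal, because Spoiler chooses $\tau(w)$ from the label of the relevant
  state of $w$. By Proposition~\ref{prop:attackers}, a reply has one of
  three forms.
  \begin{itemize}
  \item[(a)] {\em A backward attack.} Its kind is the reverse of $\tau(w)$,
    so it is legal only if $m(w)$ is defined. The dialogue is then in phase
    $(v,m(w))$.
  \item[(b)] {\em A forward attack along an (L1) link.} Then the leader's
    argument sits at $e=c(w)$, the current state is the relevant state of
    $e$, and the reply is the argument of $\ell(e,w')$ for some
    $w'\in m^*(e)$. As $e$ does not belong to the leader, the mirrors from
    $e$ to $w'$ leave the relevant state unchanged. So the reply is legal
    only if $c(w')$ is defined. The dialogue is then in phase
    $(c(w'),c(w'))$.
  \item[(c)] {\em A forward attack along an (L2) link.} Then the leader's
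    argument sits at a proponent node, so the leader is the opponent. The
    dialogue is infinite.
  \end{itemize}
  The $\pi'$-dialogue on $A$ starts in phase $(v_0,v_0)$. The opponent
  never gets stuck, so $A\notin J_{\pi'}$. In the $\pi$-dialogue on $A$,
  any first move is as in (b) with $e=v_0$, and afterwards only (a) and (b)
  occur. The proponent never gets stuck. The positions $w$ of the
  successive phases are proponent positions, visited in turn by a play
  following $\tau$. Since Spoiler wins that play, there are only finitely
  many phases. Thus $A\in J_\pi$.

  Now let $\pi'$ be finite. Then $m^*(v)$ is finite also for opponent
  positions $v$, as its members share their first component. Consider the
  tree with root $v_0$ in which the children of $v$ are the positions
  $c(w)$ with $w\in m^*(v)$. It is finitely branching, and by $(*)$ it has
  no infinite branch. By K\"onig's lemma it is finite. Since $V$ is the
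  union of the sets $m^*(v)$ over this tree, $V$ is finite. Finally, $P$
  has $O(|V|^2)$ rules, and $|V|$ is at most the product of the numbers of
  states.
\end{proof}

\subsection{The Cost of a Comparison}

For finite protocols, Theorem~\ref{thm:main} reduces a statement about all
programs to a finite game. Evaluating this game is in general as hard as
any problem in polynomial time.

\begin{theorem}
  \label{thm:pcomplete}
  Deciding whether $\pi\le\pi'$, for finite protocols given by their
  transition tables, is P-complete under logspace reductions.
\end{theorem}

\begin{proof}
  The reduction is given in the Appendix.
\end{proof}

\section{Relationships between Schedules}
\label{sec:hierarchy}

We first check the game against the known hierarchy, and then classify all
periodic schedules. The next statement is Theorem~7 of~\cite{SS02}, written
as a single condition.

\begin{corollary}
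  \label{cor:constant}
  $x/y\le x'/y'$ iff $x'\subseteq x$ and every kind in $y-y'$ has a reverse
  in $x$.
\end{corollary}

\begin{proof}
  If the condition holds, Duplicator copies whenever she can. She has to
  mirror only at proponent positions, where it is allowed, so she wins. If
  $t\in x'-x$, Spoiler chooses $t$ in every round, and no proponent
  position is reached. If $t\in y-y'$ has no reverse in $x$, he chooses
  $\kS$ and then $t$.
\end{proof}

\subsection{Periodic Schedules}

\begin{definition}
  A periodic schedule is {\em steady} if each of the kinds $\kM$ and $\kR$
  belongs to all even letters, or to all odd letters, or to no letter. We
  write $x(z)$ and $y(z)$ for the intersections of the even and of the odd
  letters of $z$. We write $J_*$ for the semantics of the word
  $u\;a\;sa\;a$.
\end{definition}

Every word $x/y$ is steady, and so is $u\;a\;sa\;a$. Steadiness turns out
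to be the only source of collapse.

\begin{theorem}
  \label{thm:eleven}
  Let $z$ and $z'$ be periodic schedules.
  \begin{enumerate}
  \item Let $z$ be steady. If $x(z)$ occurs as an even letter, then
    $z\equiv x(z)/y(z)$. Otherwise $J_z=J_*$ for all programs.
  \item $J_*$ is the least common fixpoint of $F_{u/a}$ and $F_{sa/a}$. As
    a semantics it differs from every $J_{x/y}$. Hence the steady schedules
    define exactly eleven semantics.
  \item If $z$ is not steady and $z'\ne z$ as infinite sequences, then
    $\conc(J_z)\ne\conc(J_{z'})$ for some finite program, which is
    non-contradictory under both.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Informally, a player who can be mirrored gains only time. Under a steady
  schedule, time is worth nothing unless the opponent can gain it for ever.
  Under any other schedule, it matters in which round an argument appears.

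  \medskip\noindent{\em Part 1.} A steady schedule has the following
  property, by definition for $\kM$ and $\kR$, and by $\overline{\kW}=\kS$
  for $\kW$.
  \begin{itemize}
  \item[(K)] If $t$ belongs to some but not all letters of one parity, then
    $\bar t$ belongs to all letters of the other parity.
  \end{itemize}
  We claim that $z\le z'$ whenever both are steady, each even letter of $z$
  contains some even letter of $z'$, and $y(z)\cap d\subseteq y(z')$. Let
  Duplicator copy if she can and mirror otherwise.

  At an opponent position $(i,j)$, take an even $k$ with
  $z'_k\subseteq z_i$. A kind $t\in z'_j-z_i$ is missing from $z'_k$, so
  (K) allows the mirror. A mirror keeps $i$ and raises $j$ by two.
  Duplicator therefore copies at the latest when $j$ reaches $k$ modulo the
  period. At a proponent position $(i,j)$, let $t\in z_i-z'_j$. If $t=\kW$,
  the mirror is allowed. Otherwise $t\in d-y(z')$, so $t\notin y(z)$, and
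  (K) allows it. Thus Duplicator wins, which proves the claim.

  If $x(z)$ is an even letter of $z$, the claim applies in both directions
  to $z$ and $x(z)/y(z)$. If not, the even letters include $u$ and $sa$ but
  not $su$. Then (K) gives $d\subseteq y(z)$, and the claim applies in both
  directions to $z$ and $u\;a\;sa\;a$.

  \medskip\noindent{\em Part 2.} Put $F=F_{u/a}$ and $H=F_{sa/a}$. By
  part~1 and Proposition~\ref{prop:product}, $\lfp(FH)=J_*=\lfp(HF)$. Any
  two monotone operators satisfy $H(\lfp(FH))=\lfp(HF)$. So $H(J_*)=J_*$,
  and then $F(J_*)=FH(J_*)=J_*$. Every common fixpoint is a fixpoint of
  $FH$, so $J_*$ is the least.

  In $\{p\gets\naf q;\ q\gets\naf p\}$, both arguments are in $J_*$, while
  $J_{x/y}$ is empty for $x\supseteq u$. In $\{p;\ \neg p\}$, both
  arguments are in $J_*$, while $J_{sa/y}$ is empty. In
  $\{p\gets\naf q;\ q\gets\naf p;\ \neg p\}$, the argument
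  $[p\gets\naf q]$ is in $J_{su/y}$. It is not in $J_*$, because the
  opponent can alternate between $[q\gets\naf p]$ and $[\neg p]$ for ever.

  \medskip\noindent{\em Part 3.} By Theorem~\ref{thm:main}, it suffices to
  show that $z\equiv z'$ and $z\ne z'$ force both schedules to be steady.
  For even $i$, let $z^i$ be the shifted schedule $z_iz_{i+1}\dots$. For
  even $i$ and $j$, Duplicator wins $G(z,z')$ from $(i,j)$ iff
  $z^i\le z'^{\,j}$. Moreover, Spoiler can always choose $\kS$, which has
  to be copied. Hence in a game between schedules,
  \begin{itemize}
  \item[(F)] if Duplicator wins from $(i,j)$, she wins from $(i+1,j+1)$.
  \end{itemize}
  In particular, $z^i\equiv z'^{\,i}$ for all even $i$. Exchanging $z$ and
  $z'$ if necessary, choose an index $i$ and a kind $t\in z_i-z'_i$.

  If $i$ is odd, let Spoiler choose $t$ at the position $(i,i)$ of
  $G(z,z')$. Duplicator cannot copy, so she wins from $(i+2,i)$. By (F),
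  $z^{i+3}\le z'^{\,i+1}\equiv z^{i+1}$. If $i$ is even, let Spoiler choose
  $t$ at the position $(i,i)$ of $G(z',z)$. Now Duplicator wins from
  $(i,i+2)$, so $z^i\equiv z'^{\,i}\le z^{i+2}$.

  In both cases two consecutive even shifts of $z$ are comparable. By (F),
  the inequality persists when both indices are raised by two, and by
  periodicity these inequalities form a cycle. So all even shifts of $z$
  are equivalent, and the same holds for $z'$. With (F), Duplicator wins
  $G(z,z)$ from every position.

  Let $t\in\{\kM,\kR\}$ be missing from an even letter and from an odd
  letter of $z$. Suppose $t\in z_i$, and take $j$ of the same parity with
  $t\notin z_j$. Spoiler may choose $t$ at $(i,j)$ if $i$ is odd, and at
  $(j,i)$ if $i$ is even. Duplicator must be able to mirror, so
  $t\in z_{i+1}$. By induction and periodicity, $t$ belongs to every
  letter, a contradiction. Thus $t$ belongs to no letter, and $z$ is
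  steady. The same reasoning applies to $z'$.
\end{proof}

\begin{corollary}
  The least fixpoints of the $25^n$ products of $n$ operators $F_{x/y}$
  define at least $25^n-9\cdot10^n$ different semantics.
\end{corollary}

\begin{proof}
  Steadiness offers three alternatives for $\kM$ and three for $\kR$.
  Giving both kinds to one player leaves $2\cdot5$ choices for each factor,
  and giving one to each player leaves $3\cdot3$. Excluding a kind leaves
  at most $2\cdot2$. So at most $9\cdot10^n$ of the words are steady.
\end{proof}

\subsection{Priorities}
\label{subsec:priorities}

Let a program come with a fixed strict partial order $<$ on its rules.
Following~\cite{PS97}, in the case without strict rules, say that $A$
rebuts $B$ if there are rules $\rho$ in $A$ and $\rho'$ in $B$ with
complementary heads such that $\rho\not<\rho'$. The five notions of attack
are defined by the same formulas as before.

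\begin{theorem}
  Over programs with fixed priorities, the 25 pairs $x/y$ define exactly
  fourteen semantics. The only equalities are
  $$\begin{array}{ll}
    J_{x/su}=J_{x/u}\ \mbox{ and }\ J_{x/sa}=J_{x/d}=J_{x/a}
      & \mbox{for }x\in\{u,d,a\},\\
    J_{x/d}=J_{x/a} & \mbox{for }x\in\{su,sa\}.
  \end{array}$$
\end{theorem}

\begin{proof}
  Split the kind $\kR$ in two. Keep the name $\kR$ if the arguments rebut
  each other, and write $\kO$ if the rebut goes one way only. The kind
  $\kO$ belongs to $sa$, $d$ and $a$, and has no reverse. The other
  reverses are unchanged.

  In Definition~\ref{def:program}, give a link $(e,\kO,v)$ the rule
  $\neg h_v\gets h_e,\naf f$, where $f$ is a new atom without rules. Rank
  this rule above the node rule of $v$, and add no other priorities. Such a
  link gives forward attacks of kind $\kO$ and, like an $\kS$-link, no
  backward attack. So the proofs of Theorem~\ref{thm:main} and
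  Corollary~\ref{cor:constant} apply to the five kinds, with mirroring
  forbidden for $\kS$ and $\kO$.

  Consequently $x/y\equiv x'/y'$ iff $x=x'$ and $y,y'$ differ only in kinds
  with a reverse in $x$. These kinds are $\kM,\kR,\kW$ for $x\in\{d,a\}$;
  $\kM,\kW$ for $x=u$; $\kR,\kW$ for $x=sa$; and $\kW$ for $x=su$. This
  gives the stated $2+2+2+4+4$ classes.
\end{proof}

\section{Protocols and WFSX}
\label{sec:wfsx}

We recall the operators of~\cite{GL90,ADP95}. Let $I$ be a set of objective
literals. Delete every rule containing some $\naf L$ with $L\in I$, and
drop the default literals from the other rules. Then $\Gamma I$ is the
least set of objective literals closed under the resulting rules. The set
$\Gamma_sI$ is obtained likewise, but rules with a head $L$ such that
$\neg L\in I$ are deleted as well. The true literals of paraconsistent WFSX
are $\lfp(\Gamma\Gamma_s)$. An {\em answer set} is a set $I=\Gamma I$
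without complementary literals.

Write $\Gamma^u=\Gamma$ and $\Gamma^a=\Gamma_s$. For words of length two,
the next statement is contained in Theorem~11 and Remark~3 of~\cite{SS02}.

\begin{proposition}
  \label{prop:gamma}
  For a word $z=z_0\dots z_{2n-1}$ over $\{u,a\}$, we have
  $\conc(J_z)=\lfp(\Gamma^{z_0}\cdots\Gamma^{z_{2n-1}})$.
\end{proposition}

\begin{proof}
  Let $x\in\{u,a\}$. An argument is in $N_x(X)$ iff none of its rules is
  deleted in computing $\Gamma^x\conc(X)$. Hence
  $\conc(N_x(X))=\Gamma^x\conc(X)$. As $\conc$ preserves unions, the stages
  of the two least fixpoints correspond.
\end{proof}

We can now list all identities between such fixpoints. Factors are counted
from the left.

\begin{corollary}
  Two nonempty products of $\Gamma$ and $\Gamma_s$, each of even length,
  have the same least fixpoint for all programs iff one of the following
  holds.
  \begin{enumerate}
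  \item They are powers of a common word.
  \item In both, the first, third, \dots\ factors are all $\Gamma_s$. They
    then define Dung's semantics $\lfp(\Gamma_s\Gamma)$.
  \item In both, the second, fourth, \dots\ factors are all $\Gamma_s$, and
    $\Gamma$ occurs. They then define WFSX.
  \end{enumerate}
  In all other cases a finite non-contradictory program separates them.
\end{corollary}

\begin{proof}
  A word over $\{u,a\}$ is steady iff all even letters are $a$, or all odd
  letters are $a$, or all letters are $u$. By Theorem~\ref{thm:eleven}(1)
  and Corollary~\ref{cor:constant}, these words fall into three
  inequivalent classes: those in item~2, with semantics $J_{a/u}=J_{a/a}$,
  those in item~3, with $J_{u/a}$, and the even powers of $u$. The other
  words are covered by Theorem~\ref{thm:eleven}(3). By
  Theorem~\ref{thm:main}(2), inequivalent words differ in their conclusions
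  on a finite non-contradictory program, so Proposition~\ref{prop:gamma}
  completes the proof.
\end{proof}

\begin{example}
  WFSX equals $\lfp(\Gamma\Gamma_s^{2k+1})$ for every $k\ge0$. By contrast,
  the products $\Gamma\Gamma_s\Gamma^{2k}$ define pairwise different
  semantics.

  More generally, for $E\subseteq\mathbb{N}$ let $z[E]$ have the letter $a$
  at the indices $2i+1$ with $i\in E$, and $u$ elsewhere. If
  $E\subseteq E'$, Duplicator wins $G(z[E],z[E'])$ by copying. If
  $i\in E-E'$, Spoiler wins by choosing $\kS$ for $2i+1$ rounds and then
  $\kR$. So the semantics of schedules between $J_{u/u}$ and $J_{u/a}$
  contain a copy of the power set of $\mathbb{N}$, ordered by inclusion.
\end{example}

There are thus continuum many semantics below WFSX. The next theorem shows
that none outside it is sound for answer sets. Note that the protocol may
be infinite, whereas the programs in the first item are finite.

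\begin{theorem}
  \label{thm:wfsx}
  For every protocol $\pi$, the following are equivalent.
  \begin{enumerate}
  \item For every finite program, $\conc(J_\pi)$ is contained in every
    answer set.
  \item $\pi\le u/a$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  That 2 implies 1 is the known soundness of WFSX~\cite{AP96}. Indeed, the
  rules that derive an answer set $I$ have heads whose complements are
  outside $I$. So $\Gamma_sI=I=\Gamma I$, and
  $\lfp(\Gamma\Gamma_s)\subseteq I$.

  Suppose that 2 fails, and let $P$ be the program of
  Definition~\ref{def:program} for $G(\pi,u/a)$. It is finite, because
  $u/a$ has two states. At a proponent position every kind can be copied.
  Hence the opponent's leaf has no links, and we remove it together with
  its rule. Every remaining opponent node is the target of a link. All
  links into opponent nodes have kind $\kS$ or $\kM$, because Spoiler
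  chooses from $u$ at opponent positions. Put
  $$I=\{h_v\mid v\mbox{ a proponent node}\}\cup
      \{k_v\mid v\mbox{ an opponent node}\}.$$
  In computing $\Gamma I$, exactly the node rules of proponent nodes
  survive. So link rules whose source is an opponent node never fire. A
  link rule whose source is a proponent node has head $k_v$ for an opponent
  node $v$. It survives, since $h_v\notin I$, and it fires. Hence
  $\Gamma I=I$, and $I$ is an answer set. But $h_{v_0}$ is a
  $\pi$-justified conclusion outside $I$.
\end{proof}

\section{Proof Theory}
\label{sec:proof}

In the dialogue trees of~\cite{PS97,SS02}, the proponent may not repeat an
argument.\footnote{The displayed condition in~\cite{SS02} is worded for
both players. We follow the explanation that accompanies it,
and~\cite{PS97}, in restricting the proponent only.} This makes all
dialogues over a finite program finite.

\begin{definition}
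  An argument $A_0$ is {\em provably $z$-justified} if the proponent has a
  winning strategy in $z$-dialogues on $A_0$ under which
  $A_0,A_2,A_4,\dots$ are always pairwise different.
\end{definition}

Provably justified arguments are justified. The converse fails for every
periodic schedule that defines a new semantics.

\begin{theorem}
  \label{thm:proof}
  Let $z$ be a periodic schedule. If $z$ is steady and all its even letters
  are equal, then $J_z$ is one of the ten semantics $J_{x/y}$, and every
  $z$-justified argument is provably $z$-justified. In all other cases,
  some finite program has a $z$-justified argument that is not provably
  $z$-justified.
\end{theorem}

\begin{proof}
  {\em Steady, with equal even letters.} By Theorem~\ref{thm:eleven},
  $z\equiv x/y$, where $x$ is the even letter and $y=y(z)$. As
  in~\cite{SS02}, the proponent answers each $x$-attack on a justified
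  argument by a $y$-attack from an earlier stage of $J_{x/y}$. This is
  legal under $z$, and the stages decrease strictly. So the proponent wins
  without repeating.

  \medskip\noindent{\em Steady, with unequal even letters.} Choose an even
  $i$ and a kind $t\in z_i$ that is missing from another even letter. Take
  the rules $p_k\gets\naf p_{k+1}$ for $0\le k<i$, together with
  $$\begin{array}{lll}
    p_i\gets\naf q, & q\gets\naf p_i & \mbox{if }t=\kM,\\
    p_i, & \neg p_i & \mbox{if }t=\kR,\\
    p_i, & \neg p_i\gets\naf p_i & \mbox{if }t=\kW.
  \end{array}$$
  The dialogue on the argument for $p_0$ is forced up to the argument $A_i$
  for $p_i$. This has a single attacker $B$, of kind $t$, and the single
  attacker of $B$ is $A_i$. By (K), the proponent can repeat $A_i$ until
  the opponent reaches a letter without $t$, and so wins. Without
  repetition, the proponent cannot answer $B$.

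  \medskip\noindent{\em Not steady.} Let $z$ have period $2n$. The shift
  $z^2$ differs from $z$, since otherwise $z$ would be a word $x/y$. By
  Theorem~\ref{thm:eleven}(3), there are $i,j\in\{2,4,\dots,2n\}$ with
  $z^j\not\le z^i$. Theorem~\ref{thm:main} gives a finite program and an
  atom $h$ whose only argument $C$ lies in $J_{z^j}-J_{z^i}$. Using new
  atoms, add the cycle of rules $p_k\gets\naf p_{k+1}$, with indices modulo
  $2n+2$. Add $\naf h$ to the body of the rule for $p_{i-1}$. The old
  arguments gain no attackers, and all new attacks have kind $\kS$.

  A dialogue on the argument for $p_0$ runs round the cycle. The only
  choice on the cycle is the proponent's, who may leave it by playing $C$
  against the argument for $p_{i-1}$. Leaving after $k$ full laps gives the
  state $i+2k$ modulo $2n$. For a suitable $k$ this is $j$, so the argument
  for $p_0$ is justified. A proponent who does not repeat must leave on the
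  first lap, in state $i$, and then loses.
\end{proof}

\section{Conclusion and Further Work}

Copying and mirroring prove every valid inclusion between protocols, and
each invalid inclusion is refuted by a program built from Spoiler's
strategy. For periodic schedules, the collapse found in~\cite{SS02} extends
exactly to the steady ones and adds a single semantics, the least common
fixpoint of $F_{u/a}$ and $F_{sa/a}$. The proof theory without repetition
extends to no new periodic semantics. Among all protocols, WFSX is the
largest semantics that is sound for answer sets.

Our protocols see only the kind of each attack. A finer protocol could also
ask whether an undercut is at the same time a rebut, or which literal is
attacked. Subarguments may then support further laws, and we do not know a
complete method of comparison for that case. Nor have we treated priorities
that are themselves derived by argument, as in~\cite{PS97}.

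\appendix
\section*{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:pcomplete}.]
  Membership in P follows from Theorem~\ref{thm:main}, because finite
  B\"uchi games can be solved in polynomial time. For hardness we use the
  P-complete problem of evaluating a monotone circuit~\cite{Gol77}. Each
  gate $g$ is a constant, or the conjunction or disjunction of earlier
  gates $g'$ and $g''$.

  The protocol $\pi$ contains a copy of $a/su$, and $\pi'$ contains a copy
  of $su/a$. We call their states {\em sinks}. Duplicator wins by copying
  from any position with a sink in either component. Every transition not
  specified below leads to the sink of the appropriate player.

  For each gate $g$, both protocols have a proponent state $g$ and an
  opponent state $[g]$. The state $[g]$ has label $su$, and $[g]\kS=g$. The
  initial state is $[g]$ for the output gate. The state $g$ has label $a$,
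  except that a constant {\em true} has label $su$ in $\pi'$. In $\pi'$,
  each non-constant gate has $g\kR=[g']$ and $g\kM=[g'']$. In $\pi$, the
  transitions are as follows.
  \begin{itemize}
  \item For a constant {\em true}, $g\kR=[g]$.
  \item For a disjunction, $g\kR=[g']$ and $g\kM=[g'']$.
  \item For a conjunction, there are an extra opponent state $g^+$ and an
    extra proponent state $g^{++}$, both labelled $a$, with
    $$g\kR=g^+,\qquad g^+\kS=g',\qquad g^+\kR=g^{++},\qquad
      g^{++}\kM=[g''].$$
  \end{itemize}
  From $([g],[g])$, play is forced to $(g,g)$. We show by induction that
  Spoiler wins from $(g,g)$ iff $g$ evaluates to true.

  At a constant {\em false}, every choice can be copied into the sinks. At
  a constant {\em true}, $\kR$ can be neither copied nor mirrored. At a
  disjunction, Spoiler avoids the sinks only by choosing $\kR$ or $\kM$.
  Neither can be mirrored, so he decides whether play continues at
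  $(g',g')$ or at $(g'',g'')$.

  At a conjunction, he avoids the sinks only by choosing $\kR$. Copying
  leads to $(g^+,[g'])$, from which play is forced to $(g',g')$. Mirroring
  leads to $(g^{++},g)$. There he must choose $\kM$, which cannot be
  mirrored, and play continues at $(g'',g'')$. So Duplicator decides
  between the two inputs.

  Thus $\pi\le\pi'$ iff the circuit evaluates to false. The construction
  takes logarithmic space, and P is closed under complement.
\end{proof}

\end{document}
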